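# Overlapping Platelets: Sharp Approximation of Edges and Surfaces at Every Depth and Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Platelets are affine functions restricted to wedges of dyadic squares. Consider images made of two $C^\beta$ surfaces separated by the graph of a $C^\alpha$ function, with $\alpha,\beta\in(1,2]$. Willett and Nowak proved that $m$ platelets, with $J$ scales and vertex resolution $\delta$, give squared $L_2$ error $O(m^{-\min(\alpha,\beta)}+\delta)$, provided that $m\le 2^J$. This paper removes the restriction on $m$ by letting each terminal square carry several overlapping platelets, all of which are counted. For these approximations the worst-case squared error has the exact order
$$m^{-\min(\alpha,\beta)}+(2^Jm)^{-\alpha/2}+\delta,$$
uniformly in $m$, $J$ and the dyadic resolution $\delta\le2^{-J}$. The lower bounds allow arbitrary coefficients and lose no logarithms. When $\alpha\le\beta$, they also hold for sums of platelets with no tree constraint. As a consequence, networks with one hidden layer of $m$ Heaviside or ReLU units have worst-case squared error of exact order $m^{-\alpha/2}$ on this class.

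**Keywords:** platelets, wedgelets, ridgelets, nonlinear approximation, Radon transform

## 1 Approximating Images with Edges

Multiscale image estimators balance the number of terms in a representation against its approximation error. For a dictionary built from dyadic squares and straight cuts, this error depends on three resources: the number of terms, the depth of the partition, and the precision of the cuts. We determine how the three interact for platelets.

### 1.1 Partition-Based Methods

Donoho's wedgelets [2] approximate a boundary by one line segment in each terminal square of a dyadic partition. Willett and Nowak [1] added affine fits and obtained the bound $K_{\alpha,\beta}m^{-\min(\alpha,\beta)}+\delta$ for $2\le m\le2^J$. Surflets [3] and bandelets [4] later treated higher smoothness with curved elements, and Demaret and Iske [5] obtained optimal rates with anisotropic triangulations. Entropy arguments of the kind in [6] limit the exponent of $m$ under polynomial search depth.

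These constructions refine their cells as $m$ grows. They do not say what further terms can achieve once the finest permitted scale has been reached. The idea of placing several wedges in one square appears in Lisowska's multiwedgelets [7].

### 1.2 Ridge Function Methods

Sums of wedges on a single square include shallow neural networks. An image with a jump has Sobolev smoothness just below $1/2$, so the Sobolev estimates of [8, 9] give squared error $O(m^{-1/2+\epsilon})$. For ridgelets [10], the benchmark at a smooth curved edge is $m^{-1}$, and Schäfer [12] proved that ridgelet-type frames cannot improve this exponent.

The closest antecedent of our upper bound is Candès's monoscale ridgelet construction [11]. It reaches $m^{-3/2}$ for $C^2$ edges on squares of side about $m^{-1/2}$. Its elements are oscillating ridge functions rather than wedges with quantized vertices.

For lower bounds, Oskolkov [13] related ridge approximation on the disc to quadrature and treated radial functions. Wang [14] recently used localization in direction and offset for Besov classes, under a bound on the coefficients.

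### 1.3 Contribution

We find the exact order of the error in all three parameters, over the full smoothness range of [1]. For $m\le2^J$, this recovers the order in [1] and shows that it is sharp, even with overlapping wedges in each terminal square. For $m>2^J$, one split per square leaves a worst-case error of at least a constant times $2^{-\alpha J}$. Overlapping wedges from the same dictionary replace this floor by $(2^Jm)^{-\alpha/2}$, and no selection of platelets improves that term. We know of no earlier determination of it.

Section 2 states the theorems. Section 3 presents the lemmas behind them, and Section 4 lists what remains open. The proofs are in Appendices A and B.

## 2 Platelet Sums and Image Approximations

### 2.1 Partitions and Overlapping Platelets

Let $S_0=[0,1]^2$. Fix an integer $J\ge0$ and $\delta=2^{-J-K}$, with $K\ge0$ an integer. Let $S\subset S_0$ be a dyadic square of side at least $2^{-J}$. A *wedge* of $S$ is its intersection with a half-plane whose boundary contains two points of $\partial S\cap\delta\mathbb Z^2$. This includes $S$ itself. We also allow $\delta=0$, meaning that every half-plane is permitted. A *platelet* is an affine function times the indicator of a wedge.

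We distinguish three increasingly large families of $m$-term approximations.

- **Single split.** Each terminal square of a recursive dyadic partition is left whole or cut into two wedges. There are at most $m$ pieces, each carrying one platelet. This is the construction of [1].
- **Tree.** Each terminal square carries a sum of one or more of its own platelets. There are at most $m$ platelets in total.
- **Free.** Any sum of at most $m$ platelets is allowed.

The coefficients are unrestricted in all three families.

### 2.2 Approximation Theory

Fix $\alpha,\beta\in(1,2]$ and $C_0\ge1$. Let $\mathcal F$ consist of the images
$$f=f_1I_{\{y\ge H(x)\}}+f_2I_{\{y<H(x)\}},\qquad \|H\|_{C^\alpha[0,1]}\le C_0,\quad \|f_i\|_{C^\beta(S_0)}\le C_0 .$$
The $C^s$ norm is the maximum of the supremum norms of the function and its gradient and the Hölder constant of order $s-1$ of the gradient.

Write $E_{\rm split}\ge E_{\rm tree}\ge E_{\rm free}$ for the values of
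$$\sup_{f\in\mathcal F}\ \inf_g\ \|f-g\|_{L_2(S_0)}^2$$
as $g$ ranges over the three families. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ in the following statements depend only on $\alpha,\beta,C_0$.

**Theorem 1** *For all $m\ge1$, $J\ge0$ and $\delta$ as above,*
$$E_{\rm tree}\asymp m^{-\min(\alpha,\beta)}+(2^Jm)^{-\alpha/2}+\delta. \tag{1}$$

**Theorem 2** *For the same parameters,*
$$E_{\rm free}\gtrsim m^{-\alpha}+(2^Jm)^{-\alpha/2}+\delta,\qquad E_{\rm split}\gtrsim2^{-\alpha J}.$$
*Both bounds already hold for images with $f_1=1$, $f_2=0$. In particular, if $\alpha\le\beta$, then $E_{\rm free}$ also has the order (1).*

For example, take $\alpha=\beta=2$, $m=4^J$ and $\delta\le m^{-3/2}$. Single splits cannot do better than order $m^{-1}$, whereas overlapping platelets give $m^{-3/2}$.

Theorem 1 also identifies the depth that is needed. If $\beta\le\alpha$, tree approximations attain the rate $m^{-\beta}$ exactly when $\delta\lesssim m^{-\beta}$ and $2^J\gtrsim m^{2\beta/\alpha-1}$. The case of no subdivision gives the following.

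**Corollary 1** *Let $\sigma$ be the Heaviside or ReLU function. The worst-case squared $L_2(S_0)$ error over $\mathcal F$ of the best approximation $\sum_{i=1}^m c_i\sigma(a_ix+b_iy+t_i)$, with arbitrary real parameters, is $\asymp m^{-\alpha/2}$.*

## 3 Platelet Analysis in the Space of Lines

Write $p=(x,y)$ and $e_\theta=(\cos\theta,\sin\theta)$. Oriented lines are indexed by $z=(\theta,t)$, with measure $dz=d\theta\,dt$. The Radon transform $Ru(\theta,t)$ is the integral of $u$ over the line $p\cdot e_\theta=t$. Let $\chi_z$ be the indicator of $S_0\cap\{p\cdot e_\theta>t\}$.

### 3.1 From Ridgelets to Wedges

The first lemma rounds arbitrary lines to dictionary lines, at all resolutions simultaneously.

**Lemma 1** *For each $r\in\{1,\frac12,\frac14,\dots\}$ and almost every $z$, there is a linear combination $\chi_z^r$ of indicators of resolution $r$ wedges of $S_0$, bounded and measurable in $z$, with the following properties.*

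*(a) As $z$ ranges over a ball of radius $r$, only $O(1)$ wedges are used.*

*(b) For any finite family of compactly supported $\mu_r\in L_2(dz)$,*
$$\Big\|\sum_r\int(\chi_z-\chi_z^r)\mu_r(z)\,dz\Big\|_{L_2(S_0)}^2\lesssim\sum_r r^3\|\mu_r\|_2^2 .$$

We choose the lines using Candès's continuous ridgelet transform [10]. Fix a nonzero real even $\rho\in C_c^\infty(-1,1)$ with vanishing moments of orders $0,1,2$, and put
$$c_u(w,\theta,t)=w^{-1/2}\int u(p)\,\rho\Big(\frac{p\cdot e_\theta-t}{w}\Big)dp,\qquad d\Lambda=\frac{dw\,d\theta\,dt}{w^3}.$$
The Fourier slice theorem gives
$$\iint|c_u(w,\theta,t)|^2d\theta\,dt=\frac w\pi\int\frac{|\hat\rho(w|\xi|)|^2}{|\xi|}|\hat u(\xi)|^2d\xi. \tag{2}$$
We can therefore normalize $\rho$ so that $\int|c_u|^2d\Lambda=\|u\|_2^2$.

Partition the parameter space into boxes $Q$ of scales $w_Q\in2^{\mathbb Z}$. In $Q$, the variable $w$ ranges over $(w_Q/2,w_Q]$, $t$ over a dyadic interval of length $w_Q$, and $\theta$ over an arc of length $2\pi\min(1,w_Q)$. Then $\Lambda(Q)\lesssim1$. Let $c_Q(u)=\|c_u\|_{L_2(Q,\Lambda)}$, let $c_1^*\ge c_2^*\ge\cdots$ be these numbers in decreasing order, and set $\tau_k(u)^2=\sum_{i\ge k}(c_i^*)^2$.

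The next lemma spends more wedges on larger coefficients, an allocation familiar from DeVore and Ron [15].

**Lemma 2** *Let $0<s<3/2$, and let $u$ be bounded with compact support. Suppose that*
$$\tau_k(u)^2\le Ak^{-s}\quad(k\ge1),\qquad \|u(\cdot+v)-u\|_2^2\le A'|v|\quad(v\in\mathbb R^2). \tag{3}$$
*For every $k\ge1$ and $\delta'\in\{0,1,\frac12,\frac14,\dots\}$, some combination of $O(k)$ indicators of resolution $\delta'$ wedges of $S_0$ approximates $u$ on $S_0$ with squared error $O(Ak^{-s}+A'\delta')$.*

**Lemma 3** *(a) Let $1\le s<3/2$. If $u$ is supported in a fixed ball and has $C^s$ norm at most $B$ (Lipschitz norm if $s=1$), then (3) holds with $A,A'\lesssim B^2$.*

*(b) Let $0<\epsilon\le1$. Suppose that $|H|,|H'|,|a|\lesssim1$ on $[0,1]$, and that the Lipschitz constant of $a$ and the Hölder constant of order $\alpha-1$ of $H'$ are $O(\epsilon)$. Let $H_0$ be the affine interpolant of $H$ at $0$ and $1$, and let $Y=1+\|H\|_\infty$. Then*
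$$u=\big(a(x)I_{\{H(x)\le y\le Y\}}-a(0)I_{\{H_0(x)\le y\le Y\}}\big)I_{\{0\le x\le1\}}$$
*satisfies (3) with $s=\alpha/2$, $A\lesssim\epsilon$ and $A'\lesssim1$.*

### 3.2 Test Functions for Lower Bounds

Since coefficients are unrestricted, small correlation with each platelet is not enough for a lower bound. We perturb a test function until it is exactly orthogonal to every platelet used.

Let $\mathbb D$ be the open unit disc. Fix $\lambda\in C_c^\infty(-1/3,1/3)$ with $\lambda\ge0$ and $\lambda(0)>0$. Let $b$ be a real function with $|b|\le1$ and spectrum in $[-1,1]$. For real $n\ge1$ and $\omega$, put
$$v(y)=\lambda(y)b(ny),\qquad\Psi(x,y)=\lambda(x)\cos(nx+\omega)\,v(y).$$

**Lemma 4** *For every $\epsilon>0$ there are $c>0$ and $n_0$, independent of $b$ and $\omega$, with the following property. Let $n\ge n_0$ and $B\ge\max(1/n,\|\hat v\|_\infty)$. Let*
$$g=A_0+\sum_\nu A_\nu I_{\{p\cdot e_{\theta_\nu}>t_\nu\}}$$
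*be a finite sum with all $A_\nu$ affine and $\sum_\nu|\cos\theta_\nu|\le cn^2$. Then*
$$|\langle g,\Delta\Psi\rangle|\le\epsilon Bn^{5/2}\|g\|_{L_2(\mathbb D)}.$$

The duality on the disc follows Oskolkov [13]. The nonnegative polynomial in the proof is related to Vybíral's technique for quadrature lower bounds [16], and the remaining factor is a classical peak function construction. The weights $|\cos\theta_\nu|$ allow us to handle long, nearly horizontal cuts that cross many small squares.

## 4 Conclusions and Open Problems

For $\alpha,\beta\in(1,2]$, formula (1) describes the trade-off among terms, depth and resolution for tree approximations. It does so for free sums whenever $\alpha\le\beta$. When $\beta<\alpha$ and the surface term dominates, we have not determined whether free sums can improve on $m^{-\beta}$. Our results concern approximation only. Fast likelihood maximization with overlapping wedges and the associated Poisson risk bounds are not addressed here.

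## A Proof of the Upper Bounds

**Proof of Lemma 1** By duality, (b) follows from
$$\sum_r r^{-3}\int|\langle\psi,\chi_z-\chi_z^r\rangle|^2dz\lesssim\|\psi\|_2^2, \tag{4}$$
for smooth $\psi$ supported in the interior of $S_0$.

Let $\Pi_r$ denote bilinear interpolation with mesh $r$ on a unit square, and let $H^\sigma$ denote the $L_2$ Sobolev space. The standard estimate [17] is $\|\Phi-\Pi_r\Phi\|_2\lesssim r^\sigma\|\Phi\|_{H^\sigma}$ for $1<\sigma\le2$. Extend $\Phi$ to the plane. Apply this estimate with $\sigma=2$ to the frequencies below $1/r$ and with $\sigma=5/4$ to the rest. Summing the two geometric series gives
$$\sum_r r^{-3}\|\Phi-\Pi_r\Phi\|_2^2\lesssim\|\Phi\|_{H^{3/2}}^2. \tag{5}$$

If the line misses $S_0$, set $\chi_z^r=\chi_z$. Up to symmetries of the square, complements and a null set, two families of lines remain.

*Opposite sides.* Parametrize the line by its endpoints $(0,a)$ and $(1,b)$. The map $(a,b)\mapsto z$ is bi-Lipschitz. Define $\chi_z^r$ by bilinear interpolation of $\chi_z$ in $(a,b)$ with mesh $r$. Property (a) is immediate.

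Let $\Phi(a,b)$ be the integral of $\psi$ below the line, now for all $(a,b)\in\mathbb R^2$. Each first derivative of $\Phi$ has the form
$$\int_0^1\psi_1(x,(1-x)a+xb)\,dx,\qquad |\psi_1|\le|\psi|.$$
Take the Fourier transform of $\psi_1$ in its second variable, with frequency $\tau$. The substitution $\xi=\tau(1-x,x)$ has Jacobian $|\tau|\asymp|\xi|$. Plancherel's theorem therefore bounds the $\dot H^{1/2}(\mathbb R^2)$ norm of this integral by $C\|\psi\|_2$. Cauchy–Schwarz gives the same bound for $\Phi$ and $\nabla\Phi$ in $L_2([0,1]^2)$. Thus (5) gives (4) for this family.

*Adjacent sides.* Take endpoints $(a,0)$ and $(0,b)$, and let $\Phi(a,b)=\int_{x/a+y/b<1}\psi$ for $a,b>0$. In logarithmic coordinates, $\Phi/\sqrt{ab}$ is obtained from $\sqrt{xy}\,\psi$ by a convolution. The latter function has $L_2$ norm $\|\psi\|_2$ in these coordinates. By Dirichlet's integral, the multiplier is
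$$\frac{\Gamma(\frac12+i\xi_1)\Gamma(\frac12+i\xi_2)}{\Gamma(2+i\xi_1+i\xi_2)}.$$
By Stirling's formula, its squared modulus is at most
$$C(1+|\xi_1+\xi_2|)^{-3}e^{-\pi(|\xi_1|+|\xi_2|-|\xi_1+\xi_2|)}\lesssim(1+|\xi|)^{-3}.$$
So $\Phi/\sqrt{ab}$ has $H^{3/2}(\mathbb R^2)$ norm $O(\|\psi\|_2)$ in logarithmic coordinates.

Divide $(0,1]^2$ into rectangles $\Omega=(U,2U]\times(V,2V]$ with $U,V$ dyadic. On $[1,2]^2$ put $\Phi_\Omega(a',b')=(UV)^{-1/2}\Phi(Ua',Vb')$. These rectangles form a uniform grid in logarithmic coordinates, so
$$\sum_\Omega\|\Phi_\Omega\|_{H^{3/2}}^2\lesssim\|\psi\|_2^2. \tag{6}$$

Let $M=\min(U,V)$. If $r>M$, set $\chi_z^r=0$ on $\Omega$. If $r\le M$, interpolate bilinearly with mesh $r/M$ in $(a',b')$. The nodes in $(a,b)$ are then multiples of $r$, as required. Since
$$dz=\frac{ab}{(a^2+b^2)^{3/2}}\,da\,db\asymp\frac{M^3}{UV}\,da'\,db',$$
the contribution of $\Omega$ to (4) is at most a constant times
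$$\sum_{r>M}(M/r)^3\|\Phi_\Omega\|_2^2+\sum_{r\le M}(M/r)^3\|\Phi_\Omega-\Pi_{r/M}\Phi_\Omega\|_2^2 .$$
Now (5) and (6) prove (4).

To check (a), take $z$ in a rectangle with $M\ge r$. We have $a=t/\cos\theta$, $b=t/\sin\theta$, and $\cos\theta,\sin\theta\ge t\ge M/\sqrt2$. Moving $z$ by at most $r/4$ therefore changes $\log a$ and $\log b$ by $O(r/M)$. This reaches only $O(1)$ rectangles and $O(1)$ mesh cells in each. Covering a ball of radius $r$ by $O(1)$ balls of radius $r/8$ proves (a). ■

**Proof of Lemma 2** Let $\Delta_v^2$ denote the second difference with step $v$. By (2) and the vanishing moments of $\rho$,
$$\sum_{w_Q=w}c_Q^2\lesssim\int\min(1,w|\xi|)^4|\hat u|^2d\xi\lesssim\sup_{|v|\le w}\|\Delta_v^2u\|_2^2. \tag{7}$$
The last step follows by averaging over $|v|\le w$. The right side is $O(A'w)$, so
$$\sum_Qc_Q^2\min(1,\delta'/w_Q)^3\lesssim A'\delta'. \tag{8}$$

Let $Q_1,\dots,Q_k$ carry the $k$ largest coefficients, and write $w_i=w_{Q_i}$. Retain those with $w_i\ge\delta'$. Let $\tilde u$ be the ridgelet synthesis of $c_u$ over the retained boxes. The Parseval identity, (3) and (8) give
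$$\|u-\tilde u\|_{L_2(S_0)}^2\lesssim Ak^{-s}+A'\delta'.$$

Fix $\gamma\in(s/3,1/2)$ and set $\bar w_i=\min(1,w_i)$. For each retained box, let $r_i$ be the smallest power of two that is at least $\max(\delta',\bar w_i(i/k)^\gamma)$. Then $r_i\le\bar w_i$. On $S_0$,
$$w^{-1/2}\rho\Big(\frac{p\cdot e_\theta-t}w\Big)=\int w^{-3/2}\rho'\Big(\frac{t'-t}w\Big)\chi_{(\theta,t')}(p)\,dt'.$$
Grouping boxes by $r_i$ therefore gives $\tilde u=\sum_r\int\chi_z\mu_r(z)\,dz$. Apply the $L_2$ bound for one-dimensional continuous wavelet synthesis with $\rho'$, at each $\theta$. It gives
$$\|\mu_r\|_2^2\lesssim\sum_{i:\,r_i=r}(c_i^*)^2w_i^{-3}.$$

Set $g=\sum_r\int\chi_z^r\mu_r(z)\,dz$. The lines that arise from $Q_i$ and meet $S_0$ are covered by $O((\bar w_i/r_i)^2)$ balls of radius $r_i$. By Lemma 1(a), $g$ uses $O(\sum_{i\le k}(k/i)^{2\gamma})=O(k)$ wedges, all available at resolution $\delta'$.

Finally, (3) implies $(c_i^*)^2\lesssim Ai^{-1-s}$. Lemma 1(b) and (8) yield
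$$\|\tilde u-g\|_{L_2(S_0)}^2\lesssim\sum_{i\ \rm retained}(c_i^*)^2(r_i/w_i)^3\lesssim A\sum_{i\le k}i^{-1-s}(i/k)^{3\gamma}+A'\delta'\lesssim Ak^{-s}+A'\delta'.\qquad ■$$

**Proof of Lemma 3** In both parts, the translation bound follows because $u$ is bounded and of bounded variation, with both norms $O(B)$ in (a) and $O(1)$ in (b).

(a) At a scale $w\le1$, only $O(w^{-2})$ boxes contribute, and their total energy is $O(B^2w^{2s})$ by (7). At a scale $w>1$, only $O(1)$ boxes contribute, with energy $O(B^2/w)$. Keeping the scales $k^{-1/2}\le w\le k^2$ keeps $O(k)$ boxes and discards energy $O(B^2k^{-s})$.

(b) Put $q=3/4$. We first show that a triangle $T$ in a fixed ball, with all three sides of length $\asymp d$, satisfies
$$\sum_Qc_Q(I_T)^q\lesssim|T|^{q/2}d^{q/2-1}. \tag{9}$$

The function $RI_T(\theta,\cdot)$ is a tent of integral $|T|$, whose knots are the projections of the vertices. Let $D$ be the length of its support and $D'$ the smaller gap between knots. Its height is $2|T|/D$, and its slopes are at most $2|T|/(DD')$ in modulus. Hence $c_{I_T}$ vanishes unless $t$ is within $w$ of a knot, and
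$$|c_{I_T}(w,\theta,t)|\lesssim w^{-1/2}|T|\,(1+D/w)^{-1}(1+D'/w)^{-1}.$$
Put $b=|T|/d$, so that $D\gtrsim b+D'$. If $\theta$ is at distance at least $kw$ from every side normal, then $D'\gtrsim dkw$. Each angular arc accounts for $O(1)$ nonzero boxes. The sum in (9) at scale $w$ is therefore at most
$$C|T|^qw^{-q/2}\sum_{k\ge0}(1+b/w+dk)^{-q}(1+dk)^{-q}\lesssim d^{-1}|T|^qw^{-3/8}(1+b/w)^{-1/2}.$$
Summing over dyadic $w$ gives $Cd^{-1}|T|^qb^{-3/8}$, which is (9).

It follows that $\sum_Qc_Q(I_P)^q\lesssim1$ for every quadrilateral $P$ in a fixed ball. Indeed, write each oriented side as a difference of two collinear segments of length $\asymp1$, and join these segments to a common point at distance $\asymp1$ from all of them. This expresses $I_P$ as a signed sum of eight triangle indicators covered by (9).

Now use the Faber–Schauder expansion of the boundary. Let $H_j$ interpolate $H$ linearly on the grid $2^{-j}\mathbb Z$. Let $a_j$ equal the left endpoint value of $a$ on each grid interval. Then $u=\sum_{j\ge0}u_j$ in $L_2$, where, for $0\le x\le1$,
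$$u_j=a_j\big(I_{\{y\ge H_{j+1}\}}-I_{\{y\ge H_j\}}\big)+(a_{j+1}-a_j)I_{\{H_{j+1}\le y\le Y\}}.$$
The first term consists of $2^j$ disjoint triangles with bounded amplitudes, sides $\asymp2^{-j}$ and areas $O(\epsilon2^{-j(1+\alpha)})$. The second consists of at most $2^{j+1}$ disjoint trapezoids with amplitudes $O(\epsilon2^{-j})$. Thus
$$\|u_j\|_2^2\lesssim\epsilon2^{-j\alpha},\qquad\sum_Qc_Q(u_j)^q\lesssim(\epsilon2^{-j\alpha})^{q/2}\,4^{j(1-q/2)}.$$

The second bound grows geometrically in $j$, because $q(2+\alpha)<4$. Apply Stechkin's inequality $\tau_k\lesssim k^{1/2-1/q}\|(c_Q)\|_{\ell_q}$ to $\sum_{j<n}u_j$ with $k=4^n$, and apply the $L_2$ bound to $\sum_{j\ge n}u_j$. We obtain $\tau_{4^n}(u)^2\lesssim\epsilon2^{-n\alpha}$, as required. ■

**Proof of the upper bound in Theorem 1** It suffices to use $O(m)$ platelets, since the zero function handles bounded $m$. We may also assume $m\ge2^J$. Otherwise replace $J$ by $\lfloor\log_2m\rfloor$, for which the middle term of (1) is $\asymp m^{-\alpha}$.

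Put $h=2^{-J}$. Subdivide every square meeting the graph of $H$ down to side $h$. Subdivide the other squares until their sides are at most $\max(h,m^{-1/2})$. Since $H$ is Lipschitz, its graph meets $O(2^j)$ squares of level $j$. There are thus $O(m)$ terminal squares, of which $O(1/h)$ meet the graph.

*Squares meeting the graph.* Extend $f_1,f_2$ to bounded Lipschitz functions on the plane, and rescale the square to $S_0$. The resolution becomes $\delta'=\delta/h$, and the surfaces have Lipschitz constants $O(h)$. In the new coordinates put $d=f_1-f_2$ and $a(x)=d(x,H(x))$. Then
$$f=\big[f_2(x,y)+d(x,\max(y,H(x)))-a(x)\big]+a(x)I_{\{y\ge H(x)\}}.$$
The bracket has Lipschitz constant $O(h)$. After subtracting a constant and extending, it satisfies Lemma 3(a) with $s=1$ and $B\lesssim h$.

The last term is $a(0)I_{\{y\ge H_0(x)\}}$ plus a function covered by Lemma 3(b), with $\epsilon=h^{\alpha-1}$. Rounding the endpoints of the straight cut costs $O(\delta')$ in squared error. By Lemma 2, $O(k)$ wedge indicators give squared error
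$$O\big(h^{\alpha-1}k^{-\alpha/2}+\delta/h\big) \tag{10}$$
on the rescaled square. Take $k=\lceil mh\rceil$. Over all these squares, we use $O(m)$ terms and incur error $O((h/m)^{\alpha/2}+\delta)$.

*Other squares.* If $m\le4^J$, use an affine Taylor polynomial on each. The total squared error is $O(m^{-\beta})$.

If $m>4^J$, every square has side $h$. The rescaled Taylor remainder has a compactly supported extension with $C^\beta$ norm $O(h^\beta)$. Apply Lemmas 2 and 3(a) with $k=\lceil mh^2\rceil$, taking $s=\beta$ if $\beta<3/2$ and $s=1$ otherwise. This uses $O(m)$ terms in all, with total squared error
$$O\big(h^{2\beta}(k^{-s}+\delta/h)\big).$$
In the first case this is $O(m^{-\beta}+\delta)$. In the second it is $O(h/m+\delta)$, and $h/m\le(h/m)^{\alpha/2}$. ■

## B Proof of the Lower Bounds

**Proof of Lemma 4** Absorb into $A_0$ the terms whose lines miss $\mathbb D$. For the others write $t_\nu=\cos\varphi_\nu$ with $0<\varphi_\nu<\pi$. Put $\kappa_\nu=|\cos\theta_\nu|$ and $\kappa=|\cos\theta|$. Assume $c\le1$.

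*Step 1: the range of the Radon transform.* For $\psi\in L_2(\mathbb D)$, let $\mathcal R\psi(\theta,\varphi)=R\psi(\theta,\cos\varphi)$ for $0\le\varphi\le\pi$, extended oddly in $\varphi$. The Zernike polynomials $Z_{k,l}$, with $k\ge|l|$ and $k-l$ even, form an orthogonal basis of $L_2(\mathbb D)$. They satisfy [18]
$$\|Z_{k,l}\|_2^2=\frac\pi{k+1},\qquad\mathcal RZ_{k,l}=\frac{2}{k+1}\sin((k+1)\varphi)\,e^{il\theta}.$$

Expand functions on the torus in the characters $e^{i(l\theta+j\varphi)}$. Call a function *admissible* if it is odd in $\varphi$ and has only frequencies with $j+l$ odd. Define
$$\|W\|_{(\sigma)}^2=\sum_{l,j}(1+|j|)^{2\sigma}|\hat W(l,j)|^2 .$$
The Zernike formulas show that $\|\psi\|_2\asymp\|\mathcal R\psi\|_{(1/2)}$. They also show that every smooth admissible function with spectrum in $|j|>|l|$ is in the range of $\mathcal R$.

With $t=\cos\varphi$, set
$$\mathcal LW=\partial_t^2(W\sin^4\varphi)=(8\cos^2\varphi-4\sin^2\varphi)W+7\sin\varphi\cos\varphi\,W_\varphi+\sin^2\varphi\,W_{\varphi\varphi}.$$
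If $W$ is smooth and admissible with spectrum in $|j|\ge|l|+3$, then $\mathcal LW=\mathcal R\psi_W$ for some $\psi_W\in L_2(\mathbb D)$. Integrating twice from $t=1$ gives
$$\int\psi_W(p)\,(p\cdot e_\theta-t)_+\,dp=W(\theta,\varphi)\sin^4\varphi .$$

The right side and its $t$ derivative vanish at $t=-1$, so $\psi_W$ annihilates affine functions. The left side and its derivatives in $t$ and $\theta$ determine all three affine moments of $\psi_W$ over the half-plane. Consequently $\int\psi_Wg=0$, provided that $W$ and $\nabla W$ vanish at every $(\theta_\nu,\varphi_\nu)$.

Since $\Psi$ is supported in $|p|\le1/2$, the function $G=\mathcal R\Psi/\sin^4\varphi$ is smooth and admissible. Also $\mathcal R\Delta\Psi=\mathcal LG$, so $\|\psi_W-\Delta\Psi\|_2\lesssim\|W-G\|_{(5/2)}$. It therefore suffices to construct $W$ as above with
$$\|W-G\|_{(5/2)}\lesssim Bn^{5/2}(c^{1/12}+n^{-1}). \tag{11}$$

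*Step 2: spectral preparation.* Call a function *negligible* if it and its first three $\varphi$ derivatives are uniformly $O(n^{-L})$ for every $L$. We have
$$|\hat\Psi(\xi)|\le\big(|\hat\lambda(\xi_1-n)|+|\hat\lambda(\xi_1+n)|\big)|\hat v(\xi_2)|.$$
Since $b$ is bounded with spectrum in $[-1,1]$, we also have $|\hat v(\xi_2)|\lesssim_L|\xi_2|^{-L}$ for $|\xi_2|\ge1.2n$.

On a ray with $\kappa\le1/2$, each point has either $|\xi_2|\ge1.2n$ or $|\xi_1|\le0.7n$. By the Fourier slice theorem, $G$ is negligible there. On the remaining rays, use $|\hat v|\le B$ and the decay of $\hat\lambda$. Altogether,
$$|\partial_\varphi^aG|\lesssim Bn^a,\qquad0\le a\le3. \tag{12}$$

Let $\zeta$ be a smooth function of $\kappa$, equal to $0$ for $\kappa\le1/4$ and to $1$ for $\kappa\ge1/2$. Put $G_1=\zeta G/\cos^{100}\theta$. Up to a constant factor, $\hat G_1(l,j)$ equals
$$\int\Psi(p)\int\frac{\zeta}{\cos^{100}\theta}\,\frac{\sin(j\arccos(p\cdot e_\theta))}{(1-(p\cdot e_\theta)^2)^{5/2}}\,e^{-il\theta}\,d\theta\,dp .$$
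Suppose that $|j|<|l|+n/20$. There are two cases.

- If $|l|\ge n/10$, then $|j|\le3|l|/2$. Since $|\partial_\theta\arccos(p\cdot e_\theta)|\le|p|\le1/2$, the phases have $\theta$ derivative at least $|l|/4$ in modulus. Repeated integration by parts gives $O(|l|^{-L})$.
- If $|l|<n/10$, then $|j|<3n/20$. The phases $\pm nx\pm j\arccos(p\cdot e_\theta)$ have $x$ derivative at least $n/2$ in modulus. Integration by parts in $x$ gives $O(n^{-L})$.

Delete all these coefficients from $G_1$, and call the result $G_2$. Let $G_2^+$ be its part with $j>0$. Then $G_2$ is admissible and $G_2\cos^{100}\theta-G$ is negligible. Moreover, $G_2^+$ is negligible on $\kappa\le1/4$, because $G_1(\theta,\cdot)=0$ there.

*Step 3: lines with $\kappa_\nu\ge1/8$.* Enlarge the list of all points $(\theta_\nu,\varphi_\nu)$ so that it is invariant under $\varphi\mapsto-\varphi$ and under translation by $(\pi,\pi)$. Now $\sum\kappa_\nu\le4cn^2$, so at most $32cn^2$ points have $\kappa_\nu\ge1/8$.

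Let $V$ be the space of trigonometric polynomials of degree at most $N=\lfloor n/100\rfloor$ in each variable. Let $(v_k)$ be an orthonormal basis, for normalized measure, of the subspace vanishing at those points. Put
$$T=\frac1{\dim V}\sum_k|v_k|^2 .$$
Completing $(v_k)$ to an orthonormal basis of $V$ shows that $0\le T\le1$, and that the mean of $1-T$ is at most $32cn^2/\dim V\lesssim c$. The polynomial $T$ is invariant under both symmetries, and it vanishes with its gradient at the chosen points.

By (12) and Bernstein's inequality,
$$\|(1-T)G\|_{(0)}\lesssim Bc^{1/2},\qquad\|(1-T)G\|_{(3)}\lesssim Bn^3 .$$
Interpolation gives $\|(1-T)G\|_{(5/2)}\lesssim Bc^{1/12}n^{5/2}$.

Set $W_+=TG_2^+\cos^{100}\theta$. Its spectrum satisfies $j-|l|\ge n/20-4N-100\ge3$ for large $n$. Writing ${}^\vee$ for reflection in $\varphi$, we have
$$\|W_+-W_+^\vee-G\|_{(5/2)}\lesssim Bn^{5/2}(c^{1/12}+n^{-1}),\qquad\|W_+\|_{(3)}\lesssim Bn^3, \tag{13}$$
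$$|\partial_\varphi^aW_+|\lesssim_L\kappa^{100}n^{-L}\qquad(\kappa\le1/4,\ 0\le a\le3). \tag{14}$$
Notice that $W_+$ also vanishes with its gradient wherever $\kappa=0$.

*Step 4: lines with $0<\kappa_\nu<1/8$.* There may be arbitrarily many of these. For each corresponding point, set
$$r_\nu=(\kappa_\nu/n)^{10},\qquad q_\nu=1-e^{i(\varphi-\varphi_\nu)}\cos(\theta-\theta_\nu),$$
and define
$$P=\prod_\nu\Big(\frac{q_\nu}{q_\nu+r_\nu}\Big)^2,\qquad \Sigma=\sum_\nu \frac{r_\nu}{|q_\nu+r_\nu|^{4}} .$$
The function $P$ is smooth and has a double zero at each of these points. Each factor is a convergent power series in $1-q_\nu$. Hence the spectrum of $P$ lies in $j\ge|l|$, with $j+l$ even.

Since $\operatorname{Re}q_\nu\ge0$, each factor has modulus at most one. Leibniz's rule gives
$$|\partial_\varphi^a(1-P)|\lesssim\Sigma+\Sigma^3,\qquad0\le a\le3.$$

To estimate $\Sigma$, use $|q_\nu+r_\nu|\ge1-|\cos(\theta-\theta_\nu)|\gtrsim(\kappa-\kappa_\nu)^2$. The terms with $\kappa_\nu\le\kappa/2$ sum to at most $Cn^{-10}\sum\kappa_\nu^2\lesssim n^{-8}$. Other terms occur only when $\kappa<1/4$. There are $O(n^2/\kappa)$ of them, each at most $r_\nu^{-3}\lesssim(n/\kappa)^{30}$. Therefore
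$$\Sigma\lesssim n^{-8}\quad(\kappa\ge1/4),\qquad\Sigma\lesssim(n/\kappa)^{32}\quad(0<\kappa<1/4).$$
Using (13) in the first region and (14) in the second, we obtain $\|(1-P)W_+\|_{(3)}\lesssim Bn^{-5}$.

Finally put $W=PW_+-(PW_+)^\vee$. This function is smooth and admissible, has spectrum in $|j|\ge|l|+3$, and vanishes with its gradient at every listed point. It satisfies (11) by (13). Choosing $c$ small and $n_0$ large completes the proof. ■

We use the following consequence twice. Suppose that, with norms taken in $L_2(\mathbb D)$,
$$\|u\|\lesssim Bn^{1/2},\qquad\|\Delta\Psi\|\lesssim Bn^{5/2},\qquad|\langle u,\Delta\Psi\rangle|\gtrsim B^2n^3. \tag{15}$$
Then, for a sufficiently small fixed $\epsilon$, every $g$ in Lemma 4 satisfies
$$\|u-g\|^2\gtrsim B^2n. \tag{16}$$
Indeed, we may assume $\|u-g\|\le Bn^{1/2}$, so that $\|g\|\lesssim Bn^{1/2}$. The lemma gives $|\langle u-g,\Delta\Psi\rangle|\gtrsim B^2n^3$, and Cauchy–Schwarz gives (16).

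For both applications, fix a nonzero Schwartz function $\eta$ with $\hat\eta$ even, nonnegative and supported in $[-1,1]$. Scale it so that $\sum_{k\in\mathbb Z}|\eta(y-k)|\le1$ for all $y$. By Fourier inversion, both $\eta$ and $\eta-\eta''$ are positive on $[-1,1]$.

**Proof of Theorem 2** For $0<\ell\le1$ and $0\le y_0\le1/2$, the class $\mathcal F$ contains
$$f=I_{\{y\ge y_0+a\cos(x/\ell)\}},\qquad a=\ell^\alpha/2. \tag{17}$$
Let $g$ be a sum of at most $m$ platelets.

*The term $m^{-\alpha}$.* Take $y_0=1/2$ and $\ell=1/(8\pi m)$. On each horizontal line, $g$ is piecewise affine with at most $2m$ breakpoints. So it is affine on at least half of the $4m$ periods of the cosine.

If $|y-y_0|\le a/2$, then on each period $f(\cdot,y)$ is the indicator of a centered interval occupying between one third and two thirds of the period. Its squared distance from affine functions there is $\gtrsim\ell$. Summing over periods and integrating in $y$ gives $\|f-g\|_2^2\gtrsim a\asymp m^{-\alpha}$.

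A single-split approximation has at most $2\cdot2^J$ breakpoints on almost every horizontal line. The same argument gives $E_{\rm split}\gtrsim2^{-\alpha J}$.

*The term $\delta$.* Let $\delta>0$ and $f=I_{\{y\ge\delta/2\}}$. Every wedge has its vertices in $\delta\mathbb Z^2$. Hence $\int_0^1g(x,y)\,dx$ is a polynomial of degree at most two for $0<y<\delta$. The squared $L_2(0,\delta)$ distance from the step to such polynomials is a positive constant times $\delta$. Cauchy–Schwarz in $x$ gives $\|f-g\|_2^2\gtrsim\delta$.

*The term $(2^Jm)^{-\alpha/2}$.* By the first bound we may assume $mh\ge1$, where $h=2^{-J}$. In Lemma 4 take $b=\eta$ and $B\asymp1/n$, and put
$$u=I_{\{y<n^{-1}\cos(nx+\omega)\}}-I_{\{y<0\}}.$$
Then $\|u\|\lesssim n^{-1/2}$ and $\|\Delta\Psi\|\lesssim n^{3/2}$. Moreover,
$$\langle u,\Delta\Psi\rangle=-n\lambda(0)\int\lambda(x)\cos(nx+\omega)\int_0^{\cos(nx+\omega)}(\eta-\eta'')(s)\,ds\,dx+O(1).$$
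This has modulus $\gtrsim n$ for large $n$, uniformly in $\omega$. So (15) holds.

Choose $n=C\sqrt{mh}$, with $C$ so large that $n\ge n_0$ and $cn^2\ge4mh$. In (17) take $y_0=h/2$ and $\ell=h/(2n)$. Each of the $1/h$ finest squares in the bottom row contains a concentric ellipse with horizontal semiaxis $n\ell$ and vertical semiaxis $na$.

Rescale the two coordinates so that these ellipses become unit discs. Their centers are then two units apart on a horizontal line. In coordinates centered on any one of them, $f=I_{\{y\ge0\}}-u$ for some $\omega$. Each platelet restricts to zero, an affine function, or an affine function times a half-plane indicator.

A line with normal $e_\theta$ in the rescaled plane meets at most $1+1/|\cos\theta|$ discs. Give it weight $|\cos\theta|$ in each disc that it meets. Each platelet then contributes total weight at most $2$. At least half of the discs therefore have weight at most $4mh\le cn^2$.

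The extra horizontal cut has weight zero, so (16) applies to $I_{\{y\ge0\}}-g$ on these discs. In the original coordinates, each contributes squared error $\gtrsim(n\ell)(na)/n=ha/2$. Their sum is $\gtrsim a\asymp(h/m)^{\alpha/2}$.

The maximum of the three lower bounds is at least one third of their sum. The final assertion of the theorem follows from $E_{\rm free}\le E_{\rm tree}$ and Appendix A. ■

**Proof of the lower bound in Theorem 1** By Theorem 2, it remains to show $E_{\rm tree}\gtrsim m^{-\beta}$.

The Rudin–Shapiro signs $(s_k)_{k\ge0}$ satisfy
$$\sup_\tau\Big|\sum_{k\in K}s_ke^{ik\tau}\Big|\lesssim|K|^{1/2} \tag{18}$$
for every finite interval $K$ of nonnegative integers. For aligned dyadic blocks this is the bound for the Rudin–Shapiro polynomial pair [19]. A general interval splits into at most two such blocks of each length.

Set $b(y)=\sum_{k\ge0}s_k\eta(y-Lk)$. Fix the integer $L$ so large that $|b|\gtrsim1$ on every interval $[Lk-1,Lk+1]$, $k\ge0$. The function $b$ has spectrum in $[-1,1]$, has bounded derivatives, and satisfies $|b|\le1$. For a small fixed $c_1>0$ and every $0<\ell\le1$, the smooth image
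$$f=c_1\ell^\beta\cos(x/\ell)\,b(y/\ell)$$
belongs to $\mathcal F$.

Consider a terminal square with center $(x_0,y_0)$ and side $2n\ell$, and rescale its inscribed disc to $\mathbb D$. Apart from the factor $c_1\ell^\beta$, the image becomes
$$u=\cos(nx+\omega)\,b_0(ny),\qquad b_0=b(\cdot+y_0/\ell).$$
Use $b_0$ in Lemma 4. With $y_k=(t+Lk-y_0/\ell)/n$,
$$\hat v(\xi)=\frac1n\int\eta(t)\sum_{k\ge0}s_k\lambda(y_k)e^{-i\xi y_k}\,dt.$$
Partial summation and (18) bound the inner sum by $C\sqrt n$. We may thus take $B\asymp n^{-1/2}$. Also $\|u\|\lesssim1$ and $\|\Delta\Psi\|\lesssim n^2$. Integration by parts gives
$$\langle u,\Delta\Psi\rangle=-n^2\int\lambda(x)\cos^2(nx+\omega)\,dx\int\lambda(y)\big(b_0^2+b_0'^2\big)(ny)\,dy+O(n).$$
So (15) holds for large $n$, uniformly in the position of the square.

Call a terminal square *good* if $n\ge n_0$ and it carries at most $cn^2$ platelets. By (16), the squared error on a good square $S$ is $\gtrsim\ell^{2\beta}|S|$.

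There are at most $m$ terminal squares and at most $m$ platelets. The squares that are not good therefore have total area at most $4m\ell^2(n_0^2+1/c)$. Choose $\ell$ to be a small constant times $m^{-1/2}$, so that this area is at most $1/2$. The total squared error is then $\gtrsim\ell^{2\beta}\asymp m^{-\beta}$. ■

**Proof of Corollary 1** Each unit is a platelet with $J=0$ and $\delta=0$, so Theorem 2 gives the lower bound. For the upper bound, the argument leading to (10) applies with $h=1$ and $\delta=0$, whether or not the graph meets $S_0$. It uses only half-plane indicators. Each of these is a Heaviside unit and an $L_2(S_0)$ limit of combinations of two ReLU units. ■
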